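\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Persistent Deadlines and Sawtooth Exercise Boundaries\\
for American Put Options with a Short Refractory Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
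\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon multiple-exercise American put as the refractory period
$\delta$ tends to zero. We work on the part of the horizon where the number of rights is
not binding, which contains all feasibility deadlines $T-j\delta$ of the contract.
The model has a positive interest rate, a smooth, bounded and nondegenerate local
volatility, and optional Poisson termination.
We prove that the deadlines do not average out.
The jump of the price at a deadline converges to the price of an up-and-out put with
barrier at the strike.
At times to maturity bounded away from zero, the exercise boundary, magnified by
$\delta^{-1/2}$ around the strike, follows a sawtooth given by a periodic Stefan problem.
This problem depends on the model only through one number, the slope of the up-and-out put
at its barrier.
We also determine the price, which is of order $1/\delta$, up to an error $o(1)$.
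As an application we show that, for small $\delta$, termination risk strictly lowers the
exercise boundary at the deadlines away from maturity. This answers a comparison question
of Ano in the negative.
\end{abstract}

\section{Introduction}
An American put with several exercise rights, separated by a refractory period $\delta$, is
the basic model of a swing contract; see Carmona and Touzi \cite{CT}.
On a finite horizon, the number of exercises that still fit before the maturity $T$ drops at
each of the dates
\[
 d_j:=T-j\delta,\qquad j=1,2,\ldots
\]
Bender \cite{Bender} allowed for jumps of the value process at these dates.
Ano \cite{Ano}, who calls them \emph{feasibility deadlines}, analyzed them in the
Black--Scholes model. He proved that each number $m$ of rights has a single exercise boundary
$b^{[m]}$, locally Lipschitz between deadlines, and that the jumps of the value enter the
early-exercise premium as atoms. His computed boundaries have the shape of a saw.
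The recursive theory is extended to one-dimensional diffusions in \cite{AnoIto}, and
waiting times that depend on the exercised volume are treated in \cite{RVB}.
The deadline jumps are specific to optional rights: when every right must be used, the
boundaries are continuous, as shown by De Angelis and Kitapbayev \cite{DK}.

These works keep $\delta$ fixed, and they do not say how large the deadline effect is many
refractory periods before maturity.
One might expect it to be confined to the last few periods.
A contract with a short refractory period would then resemble the rate-constrained contracts
of \cite{BLN,BD}, which have no deadlines.
We show that this is true only for the leading term of the price, and we determine
what happens at the next order.

Write $\tau=T-t$ for the time to maturity and $\theta=\{\tau/\delta\}$ for its fractional part
in units of $\delta$. We call $\theta$ the \emph{phase}; the deadlines are the times with
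$\theta=0$.
We assume that there are enough rights for every exercise that still fits, that is, $t>d_m$.
The volatility $\sigma(\cdot)$ is smooth, bounded and nondegenerate, the interest rate is
positive, and the contract may be terminated at an independent exponential time.
Let $D(\tau,x)$ be the price of the European up-and-out put whose strike and barrier both
equal $K$, and put
\[
 c(\tau):=-\partial_xD(\tau,K-)\in(0,1).
\]

Our first result, Theorem~\ref{th:jump}, is that the jump of the price at a deadline converges
to $D(\tau,x)$.
The second and main result, Theorem~\ref{th:boundary}, locates the exercise boundary, for
$\tau$ bounded away from zero, at
\begin{equation}\label{eq:intro-b}
 K+K\sigma(K)\sqrt\delta\,\bigl(\beta_{c(\tau)}(\theta)+o(1)\bigr).
\end{equation}
Here $\beta_c$ is the free boundary of a periodic Stefan problem whose only parameter is $c$.
It satisfies $\beta_c(0)>\beta_c(1)$ for every $c\in(0,1)$.
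Thus, at every positive time to maturity, the teeth of the saw have height of order
$\sqrt\delta$, the same order as the distance between the boundary and the strike.
The third result, Theorem~\ref{th:price}, is the expansion
\begin{equation}\label{eq:intro-V}
 V_\delta(\tau,x)=\frac1\delta\int_0^\tau P^E(s,x)\dd s+\frac{(K-x)^+}2
 +\Bigl(\frac12-\theta\Bigr)D(\tau,x)
 +\int_0^\tau J(s,x)\Bigl(\frac18+\frac{\omega(c(\tau-s))}2\Bigr)\dd s+o(1).
\end{equation}
In this formula $P^E$ is the European put, $J$ is the expected discounted rate of local time at
the strike, and $\omega$ is a convex, strictly increasing function defined by the same Stefan
problem.
Finally, \cite[Section~7.3]{Ano} leaves open whether random termination always raises the
$m$-right boundary, as it does for one right.
Corollary~\ref{cor:termination} shows that for small $\delta$ it strictly lowers the boundary at
every deadline away from maturity.

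The mechanism is the following.
Deep in the money the holder exercises exactly every $\delta$ units of time.
The phase of her exercises is then frozen, and it decides whether one last exercise fits
before maturity.
She can change the phase cheaply only near the strike, and $D$ is the value of that last
exercise along the paths that never get there.
Near the strike, a fraction $c$ of the cost of waiting is therefore charged in lumps at the
deadlines, while the fraction $1-c$ accrues continuously as interest.

The proof has two main ingredients.
The first is a Wiener--Hopf transformation of the Stefan problem, which yields an exact periodic
solution of the rescaled multiple-stopping equations.
The second is a stability inequality.
When two solutions are compared, the difference of their gap functions and the difference of
their exercise premiums over the last refractory period add up to an approximate subsolution
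of the heat equation. This removes the delay from the problem.

Several of the tools are classical.
Our starting point is the marginal-right value and the premium with deadline atoms of \cite{Ano}.
Ladder heights were used in optimal stopping by Darling, Liggett and Taylor \cite{DLT}.
Boundary shifts of order $\sqrt\delta$ go back to the continuity corrections of Chernoff
\cite{Chernoff}, Siegmund \cite{Siegmund} and Broadie, Glasserman and Kou \cite{BGK}; see
Howison \cite{Howison} for a boundary-layer analysis of Bermudan options.
In those problems the time grid is imposed, whereas here the holder chooses her own.
The constant $0.5826$ of those corrections reappears as the value of $-\beta_c$ in the degenerate
case $c=0$; what is new in \eqref{eq:intro-b} and \eqref{eq:intro-V} is the dependence on $c$
and on the phase.
We also use Kato's inequality \cite{Kato} and Caffarelli's nondegeneracy argument \cite{Caff}.

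Section~\ref{sec:model} sets up the model and the equations for the exercise premium.
Section~\ref{sec:stefan} solves the periodic Stefan problem.
Sections~\ref{sec:jumps}, \ref{sec:boundary} and~\ref{sec:price} treat the deadline jumps, the
exercise boundary and the price.
Section~\ref{sec:termination} concerns random termination, and Section~\ref{sec:BS} gives
$c(\tau)$ in closed form for the Black--Scholes model.

\section{Model and exercise premium}\label{sec:model}
\subsection{The contract}
Under the pricing measure the asset satisfies
\[
 \dd X_s=rX_s\dd s+\sigma(X_s)X_s\dd B_s,\qquad X_0=x>0,
\]
and stopping times refer to the augmented filtration of the Brownian motion $B$.

\medskip
\noindent\emph{Standing assumptions.}
We assume $r>0$, and that $\xi\mapsto\sigma(e^\xi)$ is smooth, bounded away from zero, and
bounded together with each of its derivatives.
The contract ends at an independent exponential time of intensity $\lambda\ge0$, where
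$\lambda=0$ means no termination.
As in \cite[Section~7]{Ano}, this amounts to discounting at the rate $\bar r:=r+\lambda$.

\medskip
Let $g(x):=(K-x)^+$ and $P^E(\tau,x):=\E_x[e^{-\bar r\tau}g(X_\tau)]$. Define
\begin{equation}\label{eq:V}
 V_\delta(\tau,x):=\sup\E_x\Bigl[\sum_{i\ge1}e^{-\bar r\eta_i}g(X_{\eta_i})\one_{\{\eta_i\le\tau\}}\Bigr],
\end{equation}
where the supremum is over stopping times $\eta_i\in[0,\infty]$ with
$\eta_{i+1}\ge\eta_i+\delta$, and put $V_\delta:=0$ for $\tau<0$.
At most $\lfloor\tau/\delta\rfloor+1$ exercises are possible.
Hence the $m$-right value of \cite{Ano} satisfies
\[
 V^{[m]}(t,x)=V_\delta(T-t,x)\qquad\text{for }t>d_m.
\]
This range contains all the deadlines $d_1,\ldots,d_{m-1}$ of the $m$-right problem.

The exercise set at time to maturity $\tau>0$ is
\[
 \cS_\delta(\tau):=\bigl\{x>0:\ V_\delta(\tau,x)=g(x)
   +\E_x[e^{-\bar r\delta}V_\delta(\tau-\delta,X_\delta)]\bigr\}.
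\]
We do not need to know that it is an interval, and we set
\[
 \underline b_\delta(\tau):=\sup\{b:(0,b]\subset\cS_\delta(\tau)\},\qquad
 \overline b_\delta(\tau):=\sup\cS_\delta(\tau).
\]
For constant $\sigma$ and $\lambda=0$, both equal $b^{[m]}(T-\tau)$ by \cite[Section~5]{Ano}.

Throughout, $T$ is fixed and $\delta$ is small enough.
The letter $C$ denotes positive constants that depend on the model and on $T$, but never on $\delta$.

\subsection{Rescaling}
Put $\varsigma:=K\sigma(K)$ and $z(x):=\int_K^x\dd\xi/(\xi\sigma(\xi))$, with inverse $x(z)$.
Then $Z:=z(X)$ satisfies $\dd Z_s=\mu(Z_s)\dd s+\dd B_s$, where $\mu$ is smooth and bounded with
bounded derivatives.
Let $\gamma(z):=(K-x(z))/\varsigma$ for $z\le0$.
Extend $\gamma$ to a smooth bounded function with bounded derivatives that is negative for $z>0$.
Then $\gamma(0)=0$ and $\gamma'(0)=-1$.
The function $\ell:=-(\frac12\partial_z^2+\mu\partial_z-\bar r)\gamma$ satisfies
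\begin{equation}\label{eq:ell}
 \ell(z)=\frac{rK+\lambda(K-x(z))}{\varsigma}\ge\frac{rK}\varsigma,\qquad z\le0.
\end{equation}

Set
\[
 \eps:=\sqrt\delta,\qquad \Lambda:=\log(1/\eps),\qquad u:=\tau/\delta,\qquad y:=z/\eps,
\]
and measure money in units of $\varsigma\eps$.
The refractory period becomes $1$ and the deadlines become the integers.
The payoff becomes $\gamma_\eps^+$, where $\gamma_\eps(y):=\gamma(\eps y)/\eps$, and the value becomes
$v(u,y):=V_\delta(\delta u,x(\eps y))/(\varsigma\eps)$.
The process $Y_s:=Z_{\delta s}/\eps$ has discounted generator
\[
 \cA:=\tfrac12\partial_y^2+\eps\mu(\eps y)\partial_y-\eps^2\bar r,
 \qquad\text{and}\qquad -\cA\gamma_\eps=\ell_\eps,\quad \ell_\eps(y):=\eps\ell(\eps y).
\]
Let $\cP_s$ be the semigroup of $\cA$, write $\cP:=\cP_1$, and let $\cQ\phi(y):=\E[\phi(y+B_1)]$.
Since the drift of $Y$ is $O(\eps)$,
\begin{gather}
 \Pp_y\Bigl(\sup_{s\le1}|Y_s-y|\ge R\Bigr)\le Ce^{-R^2/4},\label{eq:tail}\\
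 |\cP\phi(y)-\cQ\phi(y)|\le C\eps(1+|y|)\qquad\text{if }|\phi(y')|\le1+|y'|\text{ for all }y'.
 \label{eq:girsanov}
\end{gather}
The second bound follows from Girsanov's theorem and the Cauchy--Schwarz inequality.

\subsection{The premium equations}
We construct a gap function $F$, a premium density $a$ and deadline atoms $\Delta_j$, one strip
at a time.
Start from $a(u):=0$ for $u<0$, $\Delta_0:=\gamma_\eps^+$ and $F(0):=\gamma_\eps^-$.
On the strip $j\le u<j+1$, solve the obstacle problem
\begin{equation}\label{eq:strip}
 F\ge0,\qquad(\partial_u-\cA)F=a-k,\qquad a=k\one_{\{F=0\}},\qquad
 k(u):=\ell_\eps+\cP a(u-1).
\end{equation}
The \emph{waiting cost} $k$ is bounded and is known from the previous strip.
At an integer $j\ge1$ put
\begin{equation}\label{eq:kick}
 F(j):=\bigl(F(j-)-\cP\Delta_{j-1}\bigr)^+,\qquad
 \Delta_j:=\bigl(F(j-)-\cP\Delta_{j-1}\bigr)^-.
\end{equation}
We use the standard theory of the parabolic obstacle problem \cite{BL,FriedmanVP}.
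For bounded measurable $k$ and bounded Lipschitz initial data $F(j)\ge0$, the problem
$\min\{(\partial_u-\cA)F+k,F\}=0$ has a unique bounded solution that is continuous on the closed
strip and locally in $W^{1,2}_p$, $p<\infty$, for $u>j$.
It satisfies \eqref{eq:strip} almost everywhere, with $a\ge0$ almost everywhere.
We define $a$ at every point by the formula in \eqref{eq:strip}.

\begin{proposition}[Premium representation]\label{prop:premium}
The function $f:=F+\gamma_\eps$ satisfies
\begin{equation}\label{eq:f}
 f(u)=\int_0^1\cP_sa(u-s)\dd s+\cP_{\{u\}}\Delta_{\lfloor u\rfloor}.
\end{equation}
The functions $a$ and $\Delta_j$ are nonnegative and vanish for $y>0$. Moreover,
\begin{equation}\label{eq:v}
 v(u)=f(u)+\cP v(u-1),\qquad v(j)-v(j-)=\Delta_j.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the representation of $f$.}
Let
\[
 \tilde v(u):=\int_0^u\cP_sa(u-s)\dd s+\sum_{0\le j\le u}\cP_{u-j}\Delta_j,
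\]
with $\tilde v(u):=0$ for $u<0$.
The right side of \eqref{eq:f} equals $\tilde v(u)-\cP\tilde v(u-1)$.
It starts from $\gamma_\eps^+$, jumps by $\Delta_j-\cP\Delta_{j-1}$ at $j\ge1$, and solves
$(\partial_u-\cA)\phi=a(u)-\cP a(u-1)$ in between.
The same is true of $F+\gamma_\eps$, and both functions are bounded on each strip, so they coincide.

It follows that $f\ge0$, and hence $f\ge\gamma_\eps^+$.
In particular $F=0$ forces $y\le0$.
By \eqref{eq:ell} and induction over the strips, $k>0$ for $y\le0$, and so $a\ge0$ everywhere.

\emph{Step 2: verification.}
Fix $(u,y)$. Let $M$ be the random measure on $[0,u]$ with density
$e^{-\eps^2\bar rs}a(u-s,Y_s)$ and with atoms $e^{-\eps^2\bar rs}\Delta_j(Y_s)$ at $s=u-j$.
Then $\E M[0,u]=\tilde v(u,y)$.
For a stopping time $\eta$, the strong Markov property and \eqref{eq:f} give, on $\{\eta\le u\}$,
\begin{equation}\label{eq:cover}
 \E\bigl[M[\eta,\eta+1)\bigm|\mathcal F_\eta\bigr]
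 =e^{-\eps^2\bar r\eta}f(u-\eta,Y_\eta)\ge e^{-\eps^2\bar r\eta}\gamma_\eps^+(Y_\eta).
\end{equation}
The intervals $[\eta_i,\eta_i+1)$ of an admissible rule are disjoint, so $v\le\tilde v$.

Since $F(j)\le F(j-)$, the set $\mathcal Z:=\{s\in[0,u]:F(u-s,Y_s)=0\}$ is closed, and it carries $M$.
Consider the rule that exercises at the first admissible time in $\mathcal Z$ at each stage.
It gives equality in \eqref{eq:cover}, and its intervals cover $\mathcal Z$.
Hence $v=\tilde v$, which proves \eqref{eq:v}.
\end{proof}

Thus $f$ is the marginal-right value of \cite{Ano} in the new units.

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
Let $0<h\le1$, $\kappa>0$, $\max\{0,u_0-h^2\}\le u_1\le u_0$ and $I:=[y_0-h,y_0+h]$.
Suppose that $k\ge\kappa$ and $F\le\kappa h^2/4$ on $[u_1,u_0]\times I$.
Suppose also that either $u_1=u_0-h^2$ or $F(u_1,\cdot)=0$ on $I$.
Then $F(u_0,y_0)=0$.
\end{lemma}
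\begin{proof}
The function $\psi:=\frac\kappa4\bigl((y-y_0)^2+u_0-u\bigr)$ is nonnegative and dominates $F$ on the
parabolic boundary.
It satisfies $(\partial_u-\cA)\psi\ge-\kappa$ as soon as $\eps\|\mu\|_\infty\le1$.
On $\{F>\psi\}$ we have $F>0$, hence $(\partial_u-\cA)(F-\psi)\le0$, and $F$ can only jump downward.
The maximum principle, applied strip by strip, gives $F(u_0,y_0)\le\psi(u_0,y_0)=0$.
\end{proof}

\begin{lemma}[Localization at the strike]\label{lem:local}
Put $G:=f-\gamma_\eps^+$. Then:
\begin{enumerate}[label={\rm(\roman*)}]
\item $0\le G(u,y)\le Ce^{-y^2/4}$ and $0\le\Delta_j\le\gamma_\eps^+$;
\item $F(u,y)=0$ for $y\le-\Lambda$;
\item for $u>0$ the rescaled exercise set is $\{y:F(u,y)=0\}$, and it lies in $(-\infty,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\eta:=\inf\mathcal Z$, with $\inf\varnothing=\infty$.
The measure $M$ has no mass before $\eta$, so \eqref{eq:cover} gives
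\[
 f(u,y)=\E M[0,1)\le\E\bigl[e^{-\eps^2\bar r\eta}\gamma_\eps^+(Y_\eta)\one_{\{\eta<1\}}\bigr]
 \le\gamma_\eps^+(y)+\tfrac12\E[\mathsf L_1].
\]
Here $\mathsf L$ is the local time of $Y$ at $0$, and the last step is the It\^o--Tanaka formula
together with \eqref{eq:ell}.
By \eqref{eq:tail} and the strong Markov property at the hitting time of $0$,
$\E[\mathsf L_1]\le Ce^{-y^2/4}$.
Next, $\Delta_j\le f(j)$ by \eqref{eq:f}, and $f(j)=\gamma_\eps$ wherever $\Delta_j>0$.

(ii) For $y\le0$ we have $F=G$, $F(0,y)=0$ and $k\ge\eps rK/\varsigma$.
Since $e^{-(\Lambda-1)^2/4}=o(\eps)$, Lemma~\ref{lem:nondeg} applies with $h=1$.

(iii) By \eqref{eq:v} the exercise set is $\{f=\gamma_\eps^+\}$.
By (ii), $a>0$ for $y\le-\Lambda$, so \eqref{eq:f} shows that $f>0$ for $u>0$.
\end{proof}

\section{A periodic Stefan problem}\label{sec:stefan}
\subsection{Ladder heights}
Let $\chi$ be the first ascending ladder height of the random walk with standard normal steps, and
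put $\cQ_\pm\phi(y):=\E[\phi(y\pm\chi)]$.
We use the following classical facts \cite[Chapters~XI, XII and~XVIII]{Feller}, \cite{Siegmund}.
The variable $\chi$ has all exponential moments, and the Wiener--Hopf factorization reads
\begin{equation}\label{eq:WH}
 I-\cQ=(I-\cQ_-)(I-\cQ_+).
\end{equation}
The first three moments satisfy
\begin{equation}\label{eq:moments}
 \E\chi=\frac1{\sqrt2},\qquad
 \rho:=\frac{\E\chi^2}{2\E\chi}=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826,\qquad
 \frac{\E\chi^3}{3\E\chi}=\rho^2+\frac14.
\end{equation}
The first and third identities follow by applying \eqref{eq:WH} to $e^{sy}$ and comparing the terms in
$s^2$ and $s^4$.
Finally, the renewal function of $\chi$ equals $\sqrt2\,x+O(1)$ for $x\ge0$.

\subsection{The sawtooth profile}
For $0\le c<1$ consider
\begin{equation}\label{eq:stefan}
 H\ge0,\qquad H_\theta-\tfrac12H_{yy}=-(1-c)\one_{\{H>0\}}\ \ \text{on }(0,1]\times\R,\qquad
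 H(0,y)=\bigl(H(1,y)-c\bigr)^+.
\end{equation}
Solutions are continuous on $[0,1]\times\R$ and locally in $W_p^{1,2}$ for $\theta>0$.
This is the one-phase Stefan problem in obstacle form, with an additional charge $c$ once per period.
Put $q(y):=((y+\rho)^+)^2$.

\begin{theorem}[The periodic solution]\label{th:stefan}
Problem \eqref{eq:stefan} has exactly one solution $H=H_c$ such that $H-q$ is bounded and $H$
vanishes for all $y$ below some constant. It has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item $H(\theta,\cdot)$ is convex and nondecreasing. It is positive exactly on a half-line
$(\beta_c(\theta),\infty)$, on which $H_{yy}\ge2(1-c)$.
\item $\beta_c(\theta)$ is nonincreasing in $\theta$, jointly continuous in
$(c,\theta)\in(0,1)\times[0,1]$, and
\[
 -\sqrt{c\theta/(1-c)}\le\beta_c(\theta)+\rho\le\sqrt{c(1-\theta)}.
\]
\item $c\mapsto\beta_c(0)$ is strictly increasing.
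\item There is a number $\omega(c)$ such that
\begin{equation}\label{eq:Hasym}
 \bigl|H(\theta,y)-(y+\rho)^2-c(\theta-\tfrac12)-\omega(c)\bigr|\le Ce^{-y},\qquad y\in\R.
\end{equation}
The function $\omega$ is continuous, convex and strictly increasing, with $0\le\omega(c)\le c/2$.
\item $\beta_c(1)<-\rho<\beta_c(0)$ for $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: construction.}
For continuous $\phi\ge0$ with $\phi-q$ bounded, the obstacle problem in \eqref{eq:stefan} with initial
value $\phi$ is solved by the monotone semigroup
\[
 \cT_\theta\phi(y):=\sup_{\eta\le\theta}
 \E\bigl[\phi(y+B_\theta)\one_{\{\eta=\theta\}}-(1-c)\eta\bigr],
\]
where $\eta$ runs over stopping times.
The process $q(y+B_s)-s$ is a supermartingale, and it is a martingale while $q>0$.
The first fact gives $\cT_\theta q\le q+c\theta$.
Stopping when $q(y+B_s)\le c(1-\theta+s)$, the second gives
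$\cT_\theta(q-c)^+\ge(q-c+c\theta)^+$ for $\theta\le1$.
Hence the iterates
\[
 \phi_0:=(q-c)^+,\qquad\phi_{n+1}:=(\cT_1\phi_n-c)^+
\]
increase to a fixed point $\phi\le q$.
All of them are convex and nondecreasing, and so is $\phi$.
Then $H(\theta):=\cT_\theta\phi$ solves \eqref{eq:stefan}, is convex and nondecreasing in $y$, and
\begin{equation}\label{eq:Hbounds}
 (q-c+c\theta)^+\le H\le q+c\theta.
\end{equation}

\emph{Step 2: the free boundary.}
Call a convex nondecreasing function $\psi\ge0$ \emph{admissible} if $\psi''\ge2(1-c)$ on $\{\psi>0\}$
in the sense of distributions.
Stopping at the first zero of an admissible $\psi$ shows that $\cT_\theta\psi\ge\psi$.
By the semigroup property, $\cT_\theta\psi$ is then nondecreasing in $\theta$, and the equation
shows that $\cT_\theta\psi$ is admissible.
Admissibility is also preserved by $\psi\mapsto(\psi-c)^+$ and by increasing limits, and $\phi_0$ is
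admissible.
Therefore $H(\theta,\cdot)$ is admissible and $H$ is nondecreasing in $\theta$.

A nonnegative admissible function that is bounded near $-\infty$ cannot be positive everywhere.
This proves (i), and it gives
\begin{equation}\label{eq:growth}
 H(\theta,y)-H(\theta,y-h)\ge(1-c)h^2\qquad\text{for }0\le h\le y-\beta_c(\theta).
\end{equation}
The bounds in (ii) follow from \eqref{eq:Hbounds} and from \eqref{eq:growth} at $y=-\rho$.

By induction, $\phi_n(y)$ is convex in $c$, and hence so is $H_c(\theta,y)$.
In view of \eqref{eq:Hbounds}, $H_c(\theta,y)$ is jointly continuous for $c\in(0,1)$.
Suppose that $(c_n,\theta_n)\to(c,\theta)$ and $\beta_{c_n}(\theta_n)\to\beta'$.
Then $H_c(\theta,\beta')=0$, while \eqref{eq:growth} gives $H_c(\theta,y)>0$ for $y>\beta'$.
Thus $\beta'=\beta_c(\theta)$, and (ii) is proved.

\emph{Step 3: uniqueness.}
Let $H'$ be a second solution, and let $H$ and $H'$ both vanish for $y\le-R$.
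Extend them periodically in time.
By Kato's inequality, $|H-H'|$ is a bounded subsolution of the heat equation between integer times,
and it does not increase at integer times.
It is therefore at most $\|H-H'\|_\infty$ times the probability that $y+B$ stays above $-R$ for $n$
units of time. Let $n\to\infty$.

\emph{Step 4: dependence on $c$.}
Let $c'<c$, and indicate the parameter by a superscript.
Since $\cT^c_1\psi\le\cT^{c'}_1\psi+c-c'$, induction gives $\phi^c\le\phi^{c'}$.
Take $y:=\beta_{c'}(0)$, so that $H_{c'}(1,y)=c'$.
The optimal time $\eta$ for $\cT_1^c\phi^c(y)$ is the first entry into the zero set of $H_c$, capped
at $1$, so $\E\eta<1$.
Using $\eta$ in the problem with parameter $c'$, we get
\[
 H_c(1,y)\le H_{c'}(1,y)+(c-c')\E\eta<c=H_c(1,\beta_c(0)).
\]
Hence $y<\beta_c(0)$, which is (iii).

\emph{Step 5: behavior at infinity.}
For $y\ge1-\rho$, the function $H-q-c\theta$ solves the heat equation, is periodic in $\theta$, and takes
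values in $[-c,0]$.
Its $n$th Fourier coefficient in $\theta$ is a bounded solution of $\frac12\varphi''=2\pi in\varphi$.
It is therefore constant for $n=0$, and it decays like $e^{-\sqrt{2\pi|n|}\,y}$ otherwise.
Writing the constant as $\omega(c)-c/2$, we obtain \eqref{eq:Hasym} and $\omega(c)\le c/2$.
Convexity of $\omega$ is inherited from $H_c$.

Integrating \eqref{eq:stefan} over $\theta$ shows that $\bar H:=\int_0^1H\dd\theta$ satisfies
\[
 \tfrac12\bar H''(y)=\min\{H(1,y),c\}+(1-c)\bigl|\{\theta:\beta_c(\theta)<y\}\bigr|.
\]
The right side is the distribution function of a random variable $\Xi$ with values in
$[\beta_c(1),\beta_c(0)]$.
Hence $\bar H(y)=\E[(y-\Xi)^2]$ for large $y$, and \eqref{eq:Hasym} gives
\[
 \E\Xi=-\rho,\qquad\operatorname{Var}\Xi=\omega(c).
\]
For $c>0$ the law of $\Xi$ has a continuous part, so $\omega(c)>0$ and (v) holds.
A convex function on $[0,1)$ with $0<\omega(c)\le c/2$ for $c>0$ and $\omega(0)=0$ is continuous and
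strictly increasing.
\end{proof}

\subsection{A periodic solution of the premium equations}
Fix $c\in(0,1)$ and write $\beta=\beta_c$. Put
\[
 \tilde a(\theta,y):=(1-c)\one_{\{y\le\beta(\theta)\}},\qquad
 \tilde\Delta(y):=(c-H(1,y))^+,
\]
and define
\begin{equation}\label{eq:star}
 F^*:=\frac1{\sqrt2}(I-\cQ_-)H,\qquad
 a^*:=\frac1{\sqrt2}\sum_{n\ge0}\cQ_+^n\tilde a,\qquad
 \Delta^*:=\frac1{\sqrt2}\sum_{n\ge0}\cQ_+^n\tilde\Delta.
\end{equation}
The operator $\cQ_-$ preserves vanishing to the left of $\beta(\theta)$, and $\cQ_+$ preserves
vanishing to the right. This is why the transformation respects the free boundary.

\begin{proposition}[Wiener--Hopf transformation]\label{prop:star}
The functions \eqref{eq:star} are nonnegative, and the following hold with constants that are locally
uniform in $c\in(0,1)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $F^*=0$ for $y\le\beta(\theta)$, $a^*=0$ for $y>\beta(\theta)$, and $\Delta^*=0$ for
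$y\ge\beta(0)$. Moreover,
\[
 (\partial_\theta-\tfrac12\partial_y^2)F^*=a^*-\cQ a^*,\qquad
 F^*(0)-\Delta^*=F^*(1)-\cQ\Delta^*.
\]
\item $a^*=(1-c)y^-+O(1)$, $\Delta^*=cy^-+O(1)$, $|F^*-y^+|\le Ce^{-|y|}$ and $|F^*_y|\le C$.
\item For $0<h\le1$, we have $F^*(\theta,y)\ge h^2/C$ if $y\ge\beta(\theta)+h$, and
$\Delta^*(y)\ge h^2/C$ if $y\le\beta(0)-h$.
\item $\displaystyle\int_\R\bigl(F^*(\theta,y)-y^+\bigr)\dd y
 =\frac18+\frac{\omega(c)}2+\frac c2\Bigl(\theta-\frac12\Bigr)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Problem \eqref{eq:stefan} can be written as
\[
 H_\theta-\tfrac12H_{yy}=\tilde a-(1-c),\qquad H(0)-H(1)=\tilde\Delta-c.
\]
Apply $2^{-1/2}(I-\cQ_-)$, which annihilates constants.
By \eqref{eq:WH}, $2^{-1/2}(I-\cQ_-)\tilde a=(I-\cQ)a^*$, and likewise for $\tilde\Delta$.

(ii) The first two statements follow from the renewal estimate, because
$c\one_{\{y\le\beta(1)\}}\le\tilde\Delta\le c\one_{\{y\le\beta(0)\}}$.
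By \eqref{eq:moments}, $2^{-1/2}(I-\cQ_-)$ maps $(y+\rho)^2$ to $y$.
Together with \eqref{eq:Hasym} and $\E e^\chi<\infty$, this gives $F^*=y+O(e^{-y})$, and the third
statement follows.
Since $H$ is convex and $H-q$ is bounded, $H_y-q'$ is bounded. This gives the last statement.

(iii) By \eqref{eq:growth}, $F^*\ge2^{-1/2}(1-c)\E[\min\{\chi,h\}^2]$ for $y\ge\beta(\theta)+h$.
Since $H(1,\beta(0))=c$, the same inequality gives $\tilde\Delta\ge\min\{c,(1-c)h^2\}$ for
$y\le\beta(0)-h$, and $\Delta^*\ge2^{-1/2}\tilde\Delta$.

(iv) As $R\to\infty$, \eqref{eq:Hasym} and \eqref{eq:moments} give
\[
 \int_{-\infty}^RF^*\dd y=\frac1{\sqrt2}\E\int_{R-\chi}^RH\dd y
 =\frac12\Bigl(R^2+\frac14+c\bigl(\theta-\tfrac12\bigr)+\omega(c)\Bigr)+o(1).
\]
Subtract $R^2/2$.
\end{proof}

From now on $F^*(u)$ and $a^*(u)$ denote the periodic extensions, evaluated at $\theta=\{u\}$.
Thus $F^*(j-)$ is the value at $\theta=1$.

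\section{Deadline jumps and the up-and-out put}\label{sec:jumps}
Define
\[
 D(\tau,x):=\E_x\Bigl[e^{-\bar r\tau}(K-X_\tau)\one_{\{\max_{s\le\tau}X_s<K\}}\Bigr],
 \qquad c(\tau):=-\partial_xD(\tau,K-).
\]
On $z<0$, the function $\mathcal D(\tau,z):=D(\tau,x(z))/\varsigma$ solves
$\partial_\tau\mathcal D=(\frac12\partial_z^2+\mu\partial_z-\bar r)\mathcal D$, with initial value $\gamma$
and boundary value $0$.
By parabolic regularity \cite{FriedmanPDE}, it is smooth up to $z=0$ for $\tau>0$, with bounded
derivatives when $\tau$ stays in a compact subset of $(0,T]$.
Also $\partial_z\mathcal D(\tau,0-)=-c(\tau)$.
By \eqref{eq:ell}, $\gamma-\mathcal D$ is a positive supersolution on $z<0$.
Hopf's lemma, applied to $\mathcal D$ and to $\gamma-\mathcal D$, gives
\[
 0<c(\tau)<1,\qquad\tau>0.
\]
In the rescaled variables put
\[
 D_\eps(u,y):=\mathcal D(\delta u,\eps y)/\eps,\qquad U_\eps:=\gamma_\eps^+-D_\eps.
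\]
Both functions take values in $[0,\gamma_\eps^+]$.

\begin{lemma}[The premium away from the strike]\label{lem:outer}
For $0\le j,u\le T/\delta$ and all $y$,
\[
 |\Delta_j(y)-D_\eps(j,y)|+|a(u,y)-U_\eps(u,y)|\le C\Lambda.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a bound for $a$.}
Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
 \gamma_\eps-\cP\gamma_\eps=\int_0^1\cP_s\ell_\eps\dd s=\ell_\eps+O(\eps^2).
\end{equation}
Let $\Psi:=2(\gamma_\eps+\Lambda)^+$.
The function $(\gamma_\eps+\Lambda)^-$ vanishes for $y\le\Lambda/2$ and is at most $C/\eps$.
Hence \eqref{eq:tail}, \eqref{eq:dynkin} and \eqref{eq:ell} give
\[
 \cP\Psi\le\Psi-2\ell_\eps+O(\eps^2)\le\Psi-\ell_\eps\qquad\text{for }y\le0.
\]
Since $a=0$ for $y>0$ and $a\le\ell_\eps+\cP a(\cdot-1)$ for $y\le0$, induction gives $a\le\Psi$.
Together with Lemma~\ref{lem:local}(i), this shows that $a$, $\Delta_j$, $D_\eps$ and $U_\eps$ are all at
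most $C\Lambda$ for $y>-\Lambda$.

\emph{Step 2: the recursions for $y\le-\Lambda$.}
Let $y\le-\Lambda$ and $j,u\ge1$. By Lemma~\ref{lem:local}(ii),
\[
 \Delta_j=\cP\Delta_{j-1},\qquad a(u)=\ell_\eps+\cP a(u-1).
\]
Starting from $y$, the process $Y$ reaches $0$ by time $1$ with probability at most
$Ce^{-\Lambda^2/4}\le\eps^3$, and $|\gamma_\eps|\le C/\eps$.
The Markov property and \eqref{eq:dynkin} therefore give
\[
 D_\eps(u)=\cP D_\eps(u-1)+O(\eps^2),\qquad
 U_\eps(u)=\ell_\eps+\cP U_\eps(u-1)+O(\eps^2).
\]

\emph{Step 3: induction.}
Let $e_n$ be the supremum norm of either difference in the statement after $n$ unit time steps.
Steps 1 and~2 give $e_n\le\max\{C\Lambda,\,e_{n-1}+C\eps^2\}$.
Initially, $\Delta_0=D_\eps(0)$, and both $a(u)$ and $U_\eps(u)$ are $O(\eps)$ for $u<1$.
There are at most $T/\eps^2$ steps, so $e_n\le C\Lambda$.
\end{proof}

\begin{theorem}[Limit of the deadline jumps]\label{th:jump}
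Under the standing assumptions, for $1\le j\le T/\delta$ and $x>0$,
\[
 \bigl|V_\delta(j\delta,x)-V_\delta(j\delta-,x)-D(j\delta,x)\bigr|\le C\sqrt\delta\,\log(1/\delta).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:v} the jump equals $\varsigma\eps\Delta_j$. Apply Lemma~\ref{lem:outer}.
\end{proof}

In the notation of \cite{Ano}, this identifies the limit of the atoms $\Delta^{[j+1]}$ in the
early-exercise-premium formula.

\section{The exercise boundary}\label{sec:boundary}
Fix $\tau_1\in(0,T)$. From now on constants may depend on $\tau_1$.
For $\tau\in[\tau_1/4,T]$, the function $c(\tau)$ is Lipschitz and stays in a compact subset of $(0,1)$.
Put
\[
 \eps_*:=\eps^{1/3}\Lambda^2.
\]

\subsection{Stability}
Lemma~\ref{lem:outer} has an error of order $\Lambda$, so it says nothing for bounded $y$.
The next result carries the information from large negative $y$ to the region near the strike.

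\begin{proposition}[Convergence to the periodic solution]\label{prop:stability}
Let $\delta u_0\in[\tau_1/2,T]$, and let $F^*,a^*,\Delta^*$ correspond to $c=c(\delta u_0)$.
For $u_0-1\le u\le u_0$ and $|y|\le\Lambda$,
\[
 |F-F^*|(u,y)\le C\eps_*,\qquad
 |\Delta_{\lfloor u_0\rfloor}-\Delta^*|(y)\le C\eps_*.
\]
\end{proposition}
\begin{proof}
Put $w:=F-F^*$ and $b:=|a-a^*|$, and define
\begin{equation}\label{eq:pi}
 \pi(u):=|w(u)|+\int_0^1\cP_sb(u-s)\dd s+\cP_{\{u\}}|\Delta_{\lfloor u\rfloor}-\Delta^*|.
\end{equation}
It suffices to show that $\pi\le C\eps_*$ on the stated set.

\emph{Step 1: $\pi$ is an approximate subsolution.}
By \eqref{eq:strip} and Proposition~\ref{prop:star}(i), on each open strip
\begin{equation}\label{eq:w}
 (\partial_u-\cA)w=(a-a^*)(u)-\cP(a-a^*)(u-1)+e,
\end{equation}
where
\[
 e:=-\ell_\eps+(\cQ-\cP)a^*+(\cA-\tfrac12\partial_y^2)F^*.
\]
By \eqref{eq:girsanov} and Proposition~\ref{prop:star}(ii), $|e|\le C\eps(1+|y|)$.

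Where $w>0$ we have $F>0$, and hence $a=0$.
Where $w<0$ we have $F^*>0$, and hence $a^*=0$.
In both cases $\operatorname{sgn}(w)(a-a^*)=-b$.
Almost everywhere on $\{w=0\}$ the left side of \eqref{eq:w} vanishes, so that
$b(u)\le\cP b(u-1)+|e|$ there.
Kato's inequality $(\partial_u-\cA)|w|\le\operatorname{sgn}(w)(\partial_u-\cA)w$ therefore yields
\[
 (\partial_u-\cA)|w|\le-b(u)+\cP b(u-1)+|e|
\]
in the sense of distributions.
The operator $\partial_u-\cA$ maps the integral in \eqref{eq:pi} to $b(u)-\cP b(u-1)$, and it annihilates
the last term. The delayed terms cancel, and we are left with
\begin{equation}\label{eq:sub}
 (\partial_u-\cA)\pi\le C\eps(1+|y|).
\end{equation}

At an integer $j$, the functions $F(j)$ and $\Delta_j$ are the positive and negative parts of
$F(j)-\Delta_j$. The same holds for $F^*(j)$ and $\Delta^*$. Hence
\begin{align*}
 |w(j)|+|\Delta_j-\Delta^*|
 &=\bigl|w(j-)-\cP\Delta_{j-1}+\cQ\Delta^*\bigr|\\
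 &\le|w(j-)|+\cP|\Delta_{j-1}-\Delta^*|+C\eps(1+|y|).
\end{align*}
The integral in \eqref{eq:pi} is continuous in $u$, so this reads
\begin{equation}\label{eq:subjump}
 \pi(j)\le\pi(j-)+C\eps(1+|y|).
\end{equation}
Apart from these jumps, $\pi$ is continuous.

\emph{Step 2: bounds on a large rectangle.}
Put
\[
 L:=\eps^{-1/3},\qquad N:=16L^2\Lambda,\qquad u_-:=u_0-N-1,\qquad
 \mathcal R:=[u_-,u_0]\times[-L,\Lambda].
\]
Since $\delta N\to0$, we have $\delta(u_--1)\ge\tau_1/4$.
For $u_--1\le u\le u_0$ and $y\le0$, Taylor's formula gives
\[
 D_\eps(u,y)=c|y|+O(\eps y^2+\eps^2N|y|),\qquad\gamma_\eps(y)=|y|+O(\eps y^2).
\]
By Lemma~\ref{lem:outer} and Proposition~\ref{prop:star}(ii), for $u$ and $j$ in this range,
\[
 b(u,y)+|\Delta_j-\Delta^*|(y)\le C\bigl(\Lambda+\eps y^2+\eps^2N|y|\bigr)\one_{\{y\le1\}}.
\]
We also have
\begin{equation}\label{eq:wG}
 w=G-(F^*-y^+)+(\gamma_\eps^--y^+),\qquad|\gamma_\eps^--y^+|\le C\eps(y^+)^2,
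\end{equation}
and the first two terms of $w$ are $O(e^{-|y|})$.
Using \eqref{eq:tail}, we conclude that
\begin{equation}\label{eq:sides}
 \pi\le C\Lambda\ \ \text{on }\mathcal R,\qquad
 \pi(u,\Lambda)\le C\eps\Lambda^2\le C\eps L\ \ \text{for }u_-\le u\le u_0.
\end{equation}

\emph{Step 3: a barrier.}
Write $\xi:=\Lambda-y$, so that $0\le\xi\le2L$ on $\mathcal R$, and let
\[
 \Pi:=\eps L\,(2-\{u\})+\frac{\Lambda}{L^2}\,\xi(4L-\xi)
 +2\Lambda\,e^{-(u-u_-)/(16L^2)}\cos\frac{\xi}{2L}.
\]
Note that $L^{-2}=\eps L\to0$ and $\cos1>1/2$.
Applied to the three terms of $\Pi$, the operator $\partial_u-\cA$ gives at least $-\eps L$,
$\frac12\Lambda\eps L$ and $0$, respectively.
Thus $(\partial_u-\cA)\Pi\ge\eps L$ on each strip, and $\Pi$ jumps upward by $\eps L$ at each integer.
Moreover, $\Pi\ge\Lambda$ on the faces $u=u_-$ and $y=-L$, and $\Pi\ge\eps L$ on the face $y=\Lambda$.

By \eqref{eq:sub}, \eqref{eq:subjump} and \eqref{eq:sides}, the maximum principle, applied strip by strip,
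gives $\pi\le C\Pi$ on $\mathcal R$.
For $u\ge u_0-1$ and $|y|\le\Lambda$,
\[
 \Pi\le2\eps L+8\Lambda^2/L+2\Lambda e^{-\Lambda}\le C\eps_*.\qedhere
\]
\end{proof}

\subsection{A lower bound for the waiting cost}
To pass from a small gap to a zero gap we need a pointwise lower bound for $k$.
The direct interest $\ell_\eps$ is only of order $\eps$, but waiting also postpones a long run of later
exercises.

\begin{lemma}[The waiting cost is of order one]\label{lem:cost}
There is $\kappa_0>0$ such that $k(u,y)\ge\kappa_0$ for $\delta u\in[3\tau_1/4,T]$ and $y\le1$.
\end{lemma}
\begin{proof}
\emph{Step 1: runs of exercises.}
Let $R\ge0$, and let $n$ be an integer with $1\le n\le u\le T/\delta$.
Suppose that $F=0$ on $[u-n,u]\times(-\infty,-R]$. We claim that, for each fixed $R'>0$,
\begin{equation}\label{eq:run}
 k(u,y)\ge C_{R'}^{-1}\,\eps\sqrt n\qquad\text{for }y\le\min\{1,-R+R'\}.
\end{equation}
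Iterating the definition of $k$ and using \eqref{eq:ell}, we obtain
\[
 k(u,y)\ge C^{-1}\eps\sum_{i=1}^n\Pp_y(Y_1\le-R,\ldots,Y_i\le-R).
\]
With probability at least $C_{R'}^{-1}$ we have $Y_1\le-R-1$.
From there, $Y$ stays below $-R$ for $i$ more units of time with probability at least
\[
 \Pp\Bigl(\max_{s\le i}(B_s+\eps\|\mu\|_\infty s)<1\Bigr)
 \ge C^{-1}\Pp\Bigl(\max_{s\le i}B_s<1,\ B_i\ge-\sqrt i\Bigr)\ge C^{-1}i^{-1/2}.
\]
Here we used Girsanov's theorem with $\eps^2i\le T$, and then the reflection principle.
Summing over $i$ proves \eqref{eq:run}.

\emph{Step 2: enlarging the known exercise set.}
Choose $C_0\ge1$ such that $\beta_{c(\tau)}\ge-C_0$ for $\tau\in[\tau_1/2,T]$.
By Proposition~\ref{prop:stability} and Lemma~\ref{lem:local}(ii),
\[
 F\le C\eps_*\qquad\text{for }y\le-C_0,\ \ \delta u\in[\tau_1/2,T].
\]
Let $n:=\lfloor\tau_1/(16\delta\Lambda)\rfloor$.
Suppose that $R\ge C_0+2$, $\delta u'\ge\tau_1/2$, and $F=0$ on $[u',T/\delta]\times(-\infty,-R]$.
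By \eqref{eq:run}, $k\ge C^{-1}\Lambda^{-1/2}$ for $u\ge u'+n$ and $y\le-R+2$.
Since $\eps_*=o(\Lambda^{-1/2})$, Lemma~\ref{lem:nondeg} with $h=1$ gives $F=0$ for $u\ge u'+n+1$ and
$y\le-R+1$.

Start from $R=\Lambda$ and $u'=\tau_1/(2\delta)$, and repeat this step at most $\Lambda$ times.
We obtain $F=0$ for $y\le-C_0-2$ and $\delta u\in[5\tau_1/8,T]$.
A last application of \eqref{eq:run}, with $n=\lfloor\tau_1/(8\delta)\rfloor$ and $R'=C_0+3$, proves the lemma.
\end{proof}

\subsection{The sawtooth limit}
\begin{theorem}[Limit of the exercise boundary]\label{th:boundary}
Under the standing assumptions, for every $\tau_1\in(0,T)$ there is $C<\infty$ such that, for all small
$\delta$, all $\tau\in[\tau_1,T]$ and $b\in\{\underline b_\delta(\tau),\overline b_\delta(\tau)\}$,
\[
 \biggl|\frac{b-K}{K\sigma(K)\sqrt\delta}-\beta_{c(\tau)}\bigl(\{\tau/\delta\}\bigr)\biggr|
 \le C\delta^{1/12}\log(1/\delta).
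\]
\end{theorem}
\begin{proof}
Put $u_0:=\tau/\delta$, $j:=\lfloor u_0\rfloor$, $\theta:=\{u_0\}$, $\beta:=\beta_{c(\tau)}$ and
$h:=C_1\sqrt{\eps_*}$, where $C_1$ is a large constant.

\emph{Step 1: continuation above the profile.}
If $\beta(\theta)+h\le y\le0$, Propositions~\ref{prop:star}(iii) and~\ref{prop:stability} give
\[
 F(u_0,y)\ge h^2/C-C\eps_*>0.
\]
For $y>0$ we have $F>0$ by Lemma~\ref{lem:local}(iii).

\emph{Step 2: exercise below the profile.}
Let $y_0\le\beta(\theta)-2h$, $I:=[y_0-h,y_0+h]$ and $u_1:=\max\{j,u_0-h^2\}$.
Since $\beta$ is nonincreasing, $F^*=0$ on $[u_1,u_0]\times I$.
By Proposition~\ref{prop:stability} and Lemma~\ref{lem:local}(ii),
$F\le C\eps_*\le\kappa_0h^2/4$ on this set.

Suppose that $u_1=j$, and let $y\in I$ with $y\ge-\Lambda$.
Then $y\le\beta(0)-h$, so
\[
 \Delta_j(y)\ge\Delta^*(y)-C\eps_*\ge h^2/C-C\eps_*>0.
\]
By \eqref{eq:kick} and Lemma~\ref{lem:local}(ii), $F(j,\cdot)=0$ on all of $I$.
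Thus Lemmas~\ref{lem:nondeg} and~\ref{lem:cost} apply for either value of $u_1$, and they give
$F(u_0,y_0)=0$.

The rescaled exercise set therefore contains $(-\infty,\beta(\theta)-2h]$ and is contained in
$(-\infty,\beta(\theta)+h]$.
It remains to note that $x(\eps y)=K+\varsigma\eps y+O(\eps^2)$ for bounded $y$, and that
$\sqrt{\eps_*}=\delta^{1/12}\Lambda$.
\end{proof}

\begin{corollary}[Height of the teeth]\label{cor:teeth}
Let $\sigma$ be constant and $\lambda=0$.
Uniformly over $\tau_1<j\delta\le T$ and $m\ge j+1$, the boundary of \cite{Ano} satisfies
\[
 b^{[m]}(d_j)-b^{[m]}(d_j+)=K\sigma\sqrt\delta\,
 \bigl(\beta_{c(j\delta)}(0)-\beta_{c(j\delta)}(1)+o(1)\bigr),
\]
and $\beta_{c(j\delta)}(0)-\beta_{c(j\delta)}(1)$ is bounded away from zero.
\end{corollary}
\begin{proof}
The limit $b^{[m]}(d_j+)$ exists by \cite[Section~5]{Ano}.
Apply Theorem~\ref{th:boundary} at $\tau=j\delta$ and as $\tau\uparrow j\delta$, and use
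Theorem~\ref{th:stefan}(ii) and~(v).
\end{proof}

\begin{remark}[Scope of Theorem~\ref{th:boundary}]
The theorem does not cover the times $t\le d_m$, at which the number of rights is binding.
Its constant is not uniform as $\tau_1\downarrow0$, and we do not claim that the exponent $1/12$ is sharp.
Only the monotonicity of the limiting profile is used; time monotonicity of the boundary for fixed
$\delta$ is neither assumed nor proved.
\end{remark}

\section{Expansion of the price}\label{sec:price}
Let $p(s;x,x')$ be the transition density of $X$, and put
\[
 J(s,x):=K^2\sigma(K)^2e^{-\bar rs}p(s;x,K).
\]
This is the expected discounted rate at which $X$ accumulates local time at $K$.

\begin{theorem}[The price up to a vanishing error]\label{th:price}
Under the standing assumptions, as $\delta\downarrow0$, uniformly in $\tau\in[0,T]$ and $x>0$,
\begin{align*}
 V_\delta(\tau,x)&=\frac1\delta\int_0^\tau P^E(s,x)\dd s+\frac{g(x)}2
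 +\Bigl(\frac12-\{\tau/\delta\}\Bigr)D(\tau,x)\\
 &\quad+\int_0^\tau J(s,x)\Bigl(\frac18+\frac{\omega(c(\tau-s))}2\Bigr)\dd s+o(1).
\end{align*}
\end{theorem}
\begin{proof}
Write $\tau=\delta u$, $u=j+\theta$ with $0\le\theta<1$, and $z=z(x)$.
Let $\tilde p(s;z,z')$ be the discounted transition density of $Z$, so that
$J(s,x)=\varsigma\tilde p(s;z,0)$.
We use the standard bounds \cite{FriedmanPDE} that $\tilde p\le Cs^{-1/2}$ on $(0,T]$, and that $\tilde p$ is
Lipschitz in $(s,z')$, uniformly in $z$, for $s\in[\tau_1,T]$.

\emph{Step 1: summing the marginal-right values.}
Iterating \eqref{eq:v} and inserting $f=\gamma_\eps^++G$, we obtain
\[
 V_\delta(\tau,x)=\sum_{n=0}^jP^E(n\delta,x)+\varsigma\eps\,G(u,z/\eps)
 +\varsigma\delta\sum_{n=1}^j\int_\R\tilde p(n\delta;z,\eps y)\,G(u-n,y)\dd y.
\]
Fix $\tau_1>0$. By Lemma~\ref{lem:local}(i), the middle term and the terms of the last sum with
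$n\delta<\tau_1$ or $\tau-n\delta<\tau_1$ contribute $O(\sqrt{\tau_1}+\eps)$, with a constant that does not
depend on $\tau_1$.

In the other terms we may replace $\tilde p(n\delta;z,\eps y)$ by $\tilde p(n\delta;z,0)$, at a total cost of
$O(\eps)$.
All the times $u-n$ have the same phase $\theta$.
By Proposition~\ref{prop:stability}, \eqref{eq:wG} and Proposition~\ref{prop:star}(iv),
\[
 \int_\R G(u-n,y)\dd y=\frac18+\frac{\omega(c(\tau-n\delta))}2
 +\frac{c(\tau-n\delta)}2\Bigl(\theta-\frac12\Bigr)+O(\eps_*\Lambda).
\]
What remains is a Riemann sum of functions that are equicontinuous in $s$.
Letting $\delta\downarrow0$ and then $\tau_1\downarrow0$, we find, uniformly in $(\tau,x)$,
\begin{equation}\label{eq:strip-premium}
 V_\delta(\tau,x)=\sum_{n=0}^jP^E(n\delta,x)+\int_0^\tau J(s,x)
 \Bigl[\frac18+\frac{\omega(c(\tau-s))}2+\frac{c(\tau-s)}2\Bigl(\theta-\frac12\Bigr)\Bigr]\dd s+o(1).
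\end{equation}

\emph{Step 2: the sum of European puts.}
The Euler--Maclaurin formula gives
\begin{align*}
 \sum_{n=0}^jP^E(n\delta,x)&=\frac1\delta\int_0^\tau P^E(s,x)\dd s+\frac{g(x)}2
 +\Bigl(\frac12-\theta\Bigr)P^E(\tau,x)\\
 &\quad+\int_0^\tau\Bigl(\{s/\delta\}-\frac12\Bigr)\partial_sP^E(s,x)\dd s.
\end{align*}
By the It\^o--Tanaka formula,
$\partial_sP^E=\frac12J-\varsigma\E[e^{-\bar rs}\ell(Z_s)\one_{\{Z_s<0\}}]$.
This is $O(s^{-1/2})$, and it is Lipschitz in $s$ away from $s=0$, uniformly in $x$.
Hence the last integral tends to zero uniformly.

\emph{Step 3: the phase terms.}
Extended by zero to $z\ge0$, the function $\mathcal D(\tau,\cdot)$ has a convex kink of size $c(\tau)$ at
$z=0$. Duhamel's formula therefore gives
\[
 D(\tau,x)=P^E(\tau,x)-\frac12\int_0^\tau J(s,x)\,c(\tau-s)\dd s.
\]
Thus the terms containing $\frac12-\theta$ in Steps 1 and~2 add up to $(\frac12-\theta)D(\tau,x)$.
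\end{proof}

The leading term is the value of exercising at the maximal rate $1/\delta$ whenever the put is in the money.
For $x<K$ and $\tau>0$, the difference between $V_\delta$ and this term has no limit, because it oscillates
with the phase.
For $x\ge K$ there is no oscillation, but the deadlines still contribute the strictly positive term that
contains $\omega$.

\section{Random termination}\label{sec:termination}
With one right, termination risk makes waiting less attractive and enlarges the exercise set.
Write $\bar b^{[m]}$ for the boundary under termination.
It is asked in \cite[Section~7.3]{Ano} whether $\bar b^{[m]}(t)\ge b^{[m]}(t)$ holds for $m\ge2$ and
$t\le T-\delta$.
We now indicate the intensity by a subscript.

\begin{corollary}[Termination lowers the boundary at the deadlines]\label{cor:termination}
Under the standing assumptions, let $\lambda>0$ and $\tau_1\in(0,T)$.
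There is $C<\infty$ such that, for all small $\delta$ and all $j$ with $\tau_1\le j\delta\le T$,
\[
 \overline b_{\delta,\lambda}(j\delta)\le\underline b_{\delta,0}(j\delta)-\sqrt\delta/C.
\]
In particular, for every $m\ge j+1$, the $m$-right exercise set at $d_j$ is strictly smaller with
termination than without it.
\end{corollary}
\begin{proof}
The definition of $D$ gives $c_\lambda(\tau)=e^{-\lambda\tau}c_0(\tau)<c_0(\tau)$.
By Theorem~\ref{th:stefan}(ii) and~(iii), the function
$\beta_{c_0(\tau)}(0)-\beta_{c_\lambda(\tau)}(0)$ is continuous and positive on $[\tau_1,T]$.
Apply Theorem~\ref{th:boundary} to both models with phase $0$.
\end{proof}

The reason is that termination makes the last exercise before maturity less valuable.
The holder then has less to gain from exercising just in time to keep it.

\begin{remark}[A fixed number of rights]
Corollary~\ref{cor:termination} holds for all admissible model parameters, but it uses many rights.
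For special parameters the comparison already fails with any $m\ge2$.
Take $\sigma$ constant, and fix $\delta$ and $\lambda>0$.
Exercise at $(d_1,x)$ requires $g(x)$ to be at least the early-exercise premium of the one-right put with
maturity $\delta$.
Under termination this premium is positive at every $x$, even for $r=0$, because
$P^E(s,x)\le Ke^{-\lambda s}<g(x)$ for small $x$. It is also continuous in $(r,x)$.
So the exercise set at $d_1$ stays a fixed distance below $K$ as $r\downarrow0$.
Without termination, $b^{[m]}(d_1)\ge Ke^{-r\delta}$ by \cite[Section~4.1]{Ano}, and this bound tends to $K$.
\end{remark}

\section{Black--Scholes illustration}\label{sec:BS}
Let $\sigma$ be constant, put $\nu_\pm:=r/\sigma\pm\sigma/2$, and let $\Phi$ and $\varphi$ be the standard
normal distribution function and density.
By the reflection principle, as $\xi\downarrow0$,
\[
 \Pp\Bigl(\max_{s\le\tau}(B_s+\nu s)<\xi\Bigr)
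 =2\xi\Bigl(\frac{\varphi(\nu\sqrt\tau)}{\sqrt\tau}-\nu\Phi(-\nu\sqrt\tau)\Bigr)+O(\xi^2).
\]
Apply this with $\xi=\log(K/x)/\sigma$, taking $\nu=\nu_-$ for the strike part of $D$ and $\nu=\nu_+$ for the
asset part.
The density terms cancel because $\nu_+^2-\nu_-^2=2r$, and we obtain
\[
 c(\tau)=e^{-\lambda\tau}\Bigl[\Bigl(1+\frac{2r}{\sigma^2}\Bigr)\Phi(-\nu_+\sqrt\tau)
 +\Bigl(1-\frac{2r}{\sigma^2}\Bigr)e^{-r\tau}\Phi(-\nu_-\sqrt\tau)\Bigr].
\]
For the parameters $r=0.05$ and $\sigma=0.30$ used in \cite{Ano}, with $\lambda=0$, this gives
$c(1)\approx0.74$.
Thus, one year before maturity and in the limit $\delta\downarrow0$, about three quarters of the cost of
waiting near the strike is still charged at the deadlines.

\begin{thebibliography}{99}
\bibitem{Ano} K.~Ano, Multiple stopping and exercise boundaries for American put options,
arXiv:2610.30637, 2026.
\bibitem{AnoIto} K.~Ano, Multiple stopping problems for one-dimensional It\^o diffusions,
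arXiv:2612.43134, 2026.
\bibitem{Bender} C.~Bender, Primal and dual pricing of multiple exercise options in continuous time,
\emph{SIAM J. Financial Math.} 2 (2011), 562--586.
\bibitem{BD} C.~Bender and N.~Dokuchaev, A first-order BSPDE for swing option pricing,
\emph{Math. Finance} 26 (2016), 461--491.
\bibitem{BL} A.~Bensoussan and J.-L.~Lions, \emph{Applications of Variational Inequalities in Stochastic
Control}, North-Holland, 1982.
\bibitem{BLN} F.~E.~Benth, J.~Lempa and T.~K.~Nilssen, On the optimal exercise of swing options in
electricity markets, \emph{J. Energy Markets} 4(4) (2011), 3--28.
\bibitem{BGK} M.~Broadie, P.~Glasserman and S.~Kou, A continuity correction for discrete barrier options,
\emph{Math. Finance} 7 (1997), 325--349.
\bibitem{Caff} L.~A.~Caffarelli, The regularity of free boundaries in higher dimensions,
\emph{Acta Math.} 139 (1977), 155--184.
\bibitem{CT} R.~Carmona and N.~Touzi, Optimal multiple stopping and valuation of swing options,
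\emph{Math. Finance} 18 (2008), 239--268.
\bibitem{Chernoff} H.~Chernoff, Sequential tests for the mean of a normal distribution IV (discrete case),
\emph{Ann. Math. Statist.} 36 (1965), 55--68.
\bibitem{DLT} D.~A.~Darling, T.~Liggett and H.~M.~Taylor, Optimal stopping for partial sums,
\emph{Ann. Math. Statist.} 43 (1972), 1363--1368.
\bibitem{DK} T.~De Angelis and Y.~Kitapbayev, On the optimal exercise boundaries of swing put options,
\emph{Math. Oper. Res.} 43 (2018), 252--274.
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II,
2nd ed., Wiley, 1971.
\bibitem{FriedmanPDE} A.~Friedman, \emph{Partial Differential Equations of Parabolic Type},
Prentice-Hall, 1964.
\bibitem{FriedmanVP} A.~Friedman, \emph{Variational Principles and Free-Boundary Problems}, Wiley, 1982.
\bibitem{Howison} S.~Howison, A matched asymptotic expansions approach to continuity corrections for
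discretely sampled options. Part 2: Bermudan options, \emph{Appl. Math. Finance} 14 (2007), 91--104.
\bibitem{Kato} T.~Kato, Schr\"odinger operators with singular potentials,
\emph{Israel J. Math.} 13 (1972), 135--148.
\bibitem{RVB} M.~Regragui, M.~Vanmaele and F.~E.~Benth, Swing options under waiting constraints,
arXiv:2612.48194, 2026.
\bibitem{Siegmund} D.~Siegmund, Corrected diffusion approximations in certain random walk problems,
\emph{Adv. Appl. Probab.} 11 (1979), 701--719.
\end{thebibliography}
\end{document}
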